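# How Many Low Frequencies Are Needed to Invert an Incomplete Fourier Transform under a Tight Framelet System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many of the lowest Fourier frequencies identify a periodic signal that is a combination of $s$ undecimated B-spline framelets of order $m$. In the seismic application of the sparse regularization model of Wu and Xu, this is the number of Helmholtz equations to be solved. Prony's argument gives the cutoff $(m+1)s$ for one framelet level and $(2m+1)s$ for several levels. We prove that for one level the cutoff $2s$ suffices for every order, and that it is sharp. For many levels no bound independent of the order exists: a random packing of arithmetic progressions produces signals that require $(m+\frac12-\varepsilon)s$ frequencies. For signals of odd length, a $2$-adic argument gives nearly matching upper bounds at every depth. The cutoff $(m+1)s$ suffices when $m+1$ is a power of two, and $(1+o(1))ms$ suffices for almost all $m$. For piecewise linear framelets the optimal constant lies between $3$ and $7/2$. At these cutoffs, global minimizers of the Wu–Xu model with small parameters recover the signal exactly from exact data. In contrast, the $\ell_1$ model can fail for a single framelet with half of the spectrum available.

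## 1 Introduction

The goal of this paper is to find out how much of the spectrum is needed to invert an incomplete Fourier transform when the signal is sparse under a tight framelet system. Wu and Xu [13] reconstruct seismograms from their lowest frequencies, using piecewise linear spline framelets and the Moreau envelope of the $\ell_0$ norm. Each frequency costs one Helmholtz solve, and the cost grows with the frequency. They prove convergence of an algorithm to a local minimizer and observe numerically that a few frequencies are enough. We ask how many are needed to determine every combination of $s$ framelets.

For $s$ spikes the answer is classical. The frequencies $|k|\le s$ suffice by Prony's method, and combs show that this is sharp [6]. Framelets are linearly dependent, so the object to identify is the signal and not its coefficients. Giryes and Elad [8] characterized such identifiability by the $\mathbf D$-spark of the measurement matrix, and our problem is to compute this quantity for low-frequency data. Guarantees for redundant dictionaries under a restricted isometry hypothesis [3], and for wavelets on specially designed frequency sets [4], do not apply to a fixed low band. The best applicable bounds that we know come from counting nonzero samples or spline knots, as in the sampling of signals with finite rate of innovation [12] and in confluent Prony systems [2]. For B-spline framelets of order $m$ they give the cutoff $(m+1)s$ for one level and $(2m+1)s$ for several levels.

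Our first result is that for one level the optimal cutoff is $2s$, regardless of the order. The proof counts sign changes along a Horner scheme. This device was used by Avendaño [1] to bound the real roots of a sparse polynomial on a line, and related counts occur in Birkhoff interpolation [7]. We need a periodic version in which each step is an integration by the trapezoidal rule.

Our second and main result concerns systems with many levels. Let $\lambda(m)$ be the least constant such that the cutoff $\lambda(m)s$ suffices for all $s$, all numbers of levels and all odd signal lengths. We prove that
$$
\lambda(m)\ge m+\tfrac12\ \text{ for all } m,\qquad \lambda(m)=(1+o(1))\,m\ \text{ for almost all } m .
$$
Thus the dependence on the order returns, and the knot count overestimates it by a factor of two. The lower bound uses a packing process in the spirit of Rödl's nibble [9]. The upper bound uses reduction modulo a prime. That idea appears in Tao's uncertainty principle [11], where the prime is the signal length. Here the prime is $2$, and the gain comes from the divisibility of the filter coefficients.

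The paper has seven sections. Section 2 defines the sampling number of a framelet system, and Section 3 treats one-level systems. Sections 4 and 5 prove the upper and lower bounds for multilevel systems. Section 6 applies the results to the $\ell_0$ and $\ell_1$ regularization models, and Section 7 gives conclusions.

## 2 The Sampling Number of a Tight Framelet System

In this section, we describe the framelet systems and reduce the question to one about spectral gaps.

We use periodic boundary conditions throughout. A signal $v\in\mathbb R^M$, $M\ge2$, is a function on $\mathbb Z_M$, and we identify it with $\sum_xv_xz^x\in\mathbb R[z]/(z^M-1)$. Let $\omega:=e^{-2\pi i/M}$ and $\widehat v(k):=v(\omega^k)$. For $v\ne0$, its *lowest frequency* is
$$
g(v):=\min\{k\ge0:\widehat v(k)\ne0\}.
$$
Since $v$ is real, $\widehat v(k)=0$ for all $|k|<g(v)$.

The B-spline framelet filters of order $m\ge1$ [10] are, up to signs and shifts,
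$$
h_b(z):=2^{-m}\binom mb^{1/2}(1+z)^{m-b}(1-z)^b,\qquad 0\le b\le m .
$$
The undecimated system with $L$ levels consists of the *framelets*
$$
\psi_{\ell,b,x}:=z^x\,h_b(z^{2^\ell})\prod_{j=0}^{\ell-1}h_0(z^{2^j}),\qquad x\in\mathbb Z_M,
$$
where $0\le\ell<L$ and $1\le b\le m$, or $(\ell,b)=(L-1,0)$. Let $\mathbf W$ be the matrix with these rows. Since $\sum_b|h_b|^2=1$ on the unit circle, $\mathbf W^*\mathbf W=\mathbf I$. The case $m=1$ is the Haar system, and $m=2$ gives the piecewise linear filters used in [13].

A signal is *$s$-sparse* if it equals $\mathbf W^*\mathbf y$ for some $\mathbf y$ with $\|\mathbf y\|_0\le s$. The *sampling number* $n_\star(s;m,L,M)$ is the least $n$ such that the values $\widehat v(k)$, $|k|\le n$, distinguish all $s$-sparse signals. The differences of $s$-sparse signals are exactly the $2s$-sparse signals. Hence
$$
n_\star(s;m,L,M)=\max\{g(v): v\ne0\text{ is $2s$-sparse}\}.\tag{2.1}
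$$

We shall need Prony's bound over an arbitrary field.

**Lemma 1.** *Let $\zeta$ be an element of order $M$ in a field $\mathbb F$, and let $g\ge1$. If $u\in\mathbb F[z]/(z^M-1)$ is nonzero and $u(\zeta^k)=0$ for $|k|<g$, then $u$ has at least $2g$ nonzero coefficients.*

*Proof.* If it had $r\le2g-1$ nonzero coefficients, then $r$ consecutive equations would form a nonsingular Vandermonde system for them. ∎

We next pass from a signal to its knots. Define
$$
q_b(z):=(1-z)^{m+b}(1+z)^{m-b}=\sum_{i=0}^{2m}q_{b,i}z^i .
$$
Because $(1-z)\prod_{j<\ell}(1+z^{2^j})=1-z^{2^\ell}$, we have
$$
(1-z)^m\psi_{\ell,b,x}=C_{\ell,b}\,z^xq_b(z^{2^\ell}),\qquad C_{\ell,b}>0.\tag{2.2}
$$
If $v\ne0$ has mean zero, then $u:=(1-z)^mv$ is nonzero and $g(u)=g(v)$. Applying Lemma 1 to $v$ when $L=1$, and to $u$ in general, gives the classical bounds
$$
n_\star(s;m,1,M)\le(m+1)s,\qquad n_\star(s;m,L,M)\le(2m+1)s.\tag{2.3}
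$$

## 3 One-Level Systems

In this section, we replace the first bound in (2.3) by the sharp bound $2s$. We also show that the zero frequency may be omitted, as it is in the experiments of [13].

Let $S(u)$ be the largest even number $2r\ge0$ for which there are integers $x_1<\dots<x_{2r}<x_1+M$ with $(-1)^ju_{x_j}>0$ for all $j$. Define $S^+(u)$ in the same way with $\ge$ in place of $>$. We extend such a chain by $x_{j+2r}:=x_j+M$.

**Lemma 2.** *The following statements hold for $S$ and also for $S^+$.*

(i) *Changing one entry of $u$ increases $S(u)$ by at most $2$.*

(ii) $S(u)\le S((1-z)u)$.

(iii) $S((1+z)u)\le S(u)$.

*Proof.* Call a number *good* if it is positive (for $S$) or nonnegative (for $S^+$).

For (i), take a chain for the changed vector. If it contains the changed point, delete that point and its successor.

For (ii), take a chain for $u$. Since $(-1)^j(u_{x_j}-u_{x_{j-1}})$ is good, there is $y_j\in(x_{j-1},x_j]$ such that $(-1)^j(u_{y_j}-u_{y_j-1})$ is good. The $y_j$ form a chain for $(1-z)u$.

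For (iii), take a chain for $(1+z)u$, so that $(-1)^j(u_{x_j}+u_{x_j-1})$ is good. Set $y_j:=x_j-1$ if $(-1)^ju_{x_j-1}$ is good. Otherwise set $y_j:=x_j$, and note that then $(-1)^ju_{y_j}>0$. Clearly $y_j\le y_{j+1}$. Equality would require $y_j=x_j$, and would give both $(-1)^ju_{y_j}>0$ and $(-1)^{j+1}u_{y_j}\ge0$. Hence the $y_j$ form a chain for $u$. ∎

The next lemma is the discrete Sturm–Hurwitz theorem.

**Lemma 3.** *If $u\ne0$, then $2g(u)\le S(u)$.*

*Proof.* Let $S(u)=2r$. Choose nonintegers $\xi_1,\dots,\xi_{2r}$ that separate the cyclic runs of nonzero entries of equal sign. The function $p(x):=\pm\prod_j\sin(\pi(x-\xi_j)/M)$ is an $M$-periodic trigonometric polynomial of degree $r$. For one choice of the sign, $\sum_xp(x)u_x>0$. Thus $\widehat u(k)\ne0$ for some $|k|\le r$. ∎

**Theorem 1.** *Let $L=1$, let $m$ and $M$ be arbitrary, and let $v\ne0$ be $t$-sparse. If $v$ is not constant, then $\widehat v(k)\ne0$ for some $1\le k\le t$. If $v$ is constant, then $t\ge\lfloor M/2\rfloor$. Consequently,*
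$$
n_\star(s;m,1,M)\le2s,
$$
*with equality whenever $2s$ is a proper divisor of $M$. If $2s<\lfloor M/2\rfloor$, then $\widehat v(1),\dots,\widehat v(2s)$ alone distinguish all $s$-sparse signals.*

*Proof.* Write $v=\sum_{b=0}^mf_b\,(1+z)^{m-b}(1-z)^b$ with $\sum_b\|f_b\|_0\le t$. Let $\bar f$ denote the constant signal with the same mean as $f$, so that $\bar v=2^m\bar f_0$.

Set $w_0:=f_0-\bar f_0$. Given $w_{b-1}$ of mean zero, the equation
$$
(1-z)u_b=(1+z)w_{b-1}
$$
has a solution $u_b$, unique up to a constant. Choose the constant so that $w_b:=u_b+f_b$ has mean zero. Then
$$
(1-z)^bw_b=(1+z)(1-z)^{b-1}w_{b-1}+(1-z)^bf_b,
$$
and by induction
$$
(1-z)^mw_m=v-\bar v.\tag{3.1}
$$
By Lemma 2, $S(w_b)\le S(w_{b-1})+2\|f_b\|_0$, and the same holds for $S^+$. The vector $w_0$ differs from the constant $-\bar f_0$ in $\|f_0\|_0$ entries. Every constant has $S=0$, and every nonzero constant has $S^+=0$. Therefore
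$$
S(w_m)\le2t,\qquad\text{and}\qquad S^+(w_m)\le2t\ \text{ if }\bar v\ne0 .
$$

If $v$ is not constant, then $w_m\ne0$. Lemma 3 gives $1\le g(w_m)\le t$, and (3.1) shows that $\widehat v(g(w_m))\ne0$. If $v$ is a nonzero constant, then $w_m=0$ by (3.1), and so $2t\ge S^+(0)=2\lfloor M/2\rfloor$. Taking $t=2s$ proves the uniqueness assertions.

Finally, let $t$ be a proper divisor of $M$. The comb
$$
v:=h_m(z)\sum_{j=0}^{t-1}z^{jM/t}\tag{3.2}
$$
is $t$-sparse, and $\widehat v(k)\ne0$ exactly when $t\mid k$ and $M\nmid k$. Hence $g(v)=t$, which gives equality. ∎

## 4 An Upper Bound for Multilevel Systems

In this section, we improve the second bound in (2.3) for odd $M$. Multiplication by $1+z^{2^\ell}$ can create sign changes when $\ell\ge1$, so the preceding proof does not extend. We use an arithmetic argument instead.

Let $\operatorname{ord}$ be a fixed extension of the $2$-adic valuation to the algebraic numbers, with $\operatorname{ord}2=1$ and $\operatorname{ord}0=\infty$. Define
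$$
\mu(m):=\max_{0\le b\le m}\ \max_{\nu\in\mathbb R}\Big(\#\{i:\operatorname{ord}q_{b,i}=\nu\}+\tfrac12\#\{i:\operatorname{ord}q_{b,i}<\nu\}\Big).\tag{4.1}
$$

**Theorem 2.** *Let $M$ be odd and let $L$ be arbitrary. Every nonzero $t$-sparse signal $v$ satisfies $2g(v)\le\mu(m)t$. Hence $n_\star(s;m,L,M)\le\mu(m)s$.*

*Proof.* We may assume that $g:=g(v)\ge1$. By (2.2), there is a nonzero vector
$$
u=\sum_{j=1}^tc_j\,z^{x_j}q_{b_j}(z^{a_j})
$$
with $u(\omega^k)=0$ for $|k|<g$. These conditions form a homogeneous linear system for $(c_j)$ over $\mathbb Q(\omega)$. Its complex solution space has a basis in $\mathbb Q(\omega)^t$, and some basis vector gives $u\ne0$. We may thus assume that all $c_j\in\mathbb Q(\omega)$, allowing $u$ to be complex. After scaling, $\min_x\operatorname{ord}u_x=0$.

Now reduce to the residue field, which has characteristic $2$. Since $M$ is odd, $z^M-1$ has distinct roots there, so the residue of $\omega$ has order $M$. By Lemma 1, at least $2g$ points $x$ satisfy $\operatorname{ord}u_x=0$.

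The entry $u_x$ is the sum of the terms $c_jq_{b_j,i}$ over the pairs $(j,i)$ with $x_j+ia_j\equiv x \pmod M$. Give a pair weight $1$ if its term has order $0$, weight $\frac12$ if its term has negative order, and weight $0$ otherwise. A sum of order $0$ contains either a term of order $0$ or at least two terms of negative order. The total weight is therefore at least $2g$. On the other hand, (4.1) with $\nu=-\operatorname{ord}c_j$ shows that the pairs with a given $j$ have total weight at most $\mu(m)$. ∎

For $m=2$, the coefficient vectors of $q_0,q_1,q_2$ are
$$
(1,0,-2,0,1),\qquad(1,-2,0,2,-1),\qquad(1,-4,6,-4,1).
$$
The inner maxima in (4.1) are $2$, $3$ and $\frac72$, so that
$$
\mu(2)=\tfrac72.\tag{4.2}
$$

In general the $q_{b,i}$ are values of Krawtchouk polynomials. The next lemma compares their orders with those of binomial coefficients.

**Lemma 4.** *Let $1\le b\le m$, $\iota\in\{0,1\}$ and $m':=m-\iota$. There is a nonzero $\phi\in\mathbb Q[X]$ of degree at most $m'$ such that*
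$$
q_{b,2j+\iota}=(-1)^j\binom{m'}j\phi(j),\qquad0\le j\le m'.\tag{4.3}
$$
*The number of roots $\xi$ of $\phi$ with $\operatorname{ord}\xi\ge0$, counted with multiplicity, is at most*
$$
D(m'):=\max\Big\{0\le r\le m':\operatorname{ord}\binom{m'}r\ge r\Big\}.
$$

*Proof.* Put $\rho:=(1+z)/(1-z)$ and $Y:=z^2/(1-z^2)$. Then
$$
q_b=(1-z^2)^m\rho^{-b},\qquad\frac{\rho+\rho^{-1}}2=1+2Y,\qquad\frac{\rho-\rho^{-1}}2=\frac{2z}{1-z^2}.
$$
In terms of Chebyshev polynomials, this gives
$$
q_b=(1-z^2)^m\,T_b(1+2Y)-2z(1-z^2)^{m-1}\,U_{b-1}(1+2Y).
$$
The standard Taylor expansions of $T_b(1+2Y)$ (for $\iota=0$) and of $U_{b-1}(1+2Y)/b$ (for $\iota=1$) are $\sum_{r=0}^{b-\iota}\alpha_rY^r$, where
$$
\alpha_r=\frac{4^r}{(2r+\iota)!}\prod_{h=\iota}^{r-1+\iota}(b-h)(b+h).
$$
Write $(X)_r:=X(X-1)\cdots(X-r+1)$. The coefficient of $z^{2j}$ in $z^{2r}(1-z^2)^{m'-r}$ is $(-1)^{j-r}\binom{m'}j(j)_r/(m')_r$. Thus (4.3) holds with
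$$
\phi=(-2b)^\iota\sum_r\eta_r\,(X)_r,\qquad\eta_r:=\frac{(-1)^r\alpha_r}{r!\binom{m'}r}.
$$
The product in $\alpha_r$ is divisible by $(r!)^2$, and $\operatorname{ord}((2r+\iota)!)=r+\operatorname{ord}(r!)$. Hence
$$
\eta_0=1,\qquad\operatorname{ord}\eta_r\ge r-\operatorname{ord}\binom{m'}r .
$$
The minimum of $\operatorname{ord}\eta_r$ is therefore attained only at indices $r\le D(m')$. Since $(X)_r$ is monic with integer coefficients, a scalar multiple of $\phi$ has $2$-integral coefficients and a nonzero reduction of degree at most $D(m')$. Factor this multiple as
$$
c\prod_{\operatorname{ord}\xi\ge0}(X-\xi)\prod_{\operatorname{ord}\xi<0}(1-X/\xi).
$$
Then $c$ is a unit, and the degree of the reduction is the number of factors in the first product. ∎

We note that a root with $\operatorname{ord}\xi<0$ has $\operatorname{ord}(j-\xi)$ independent of the integer $j$.

**Proposition 1.** *If $m=2^e-1$ with $e\ge1$, then $\mu(m)=m+1$.*

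*Proof.* The polynomial $q_0$ has $m+1$ nonzero coefficients, so it contributes at most $m+1$ to (4.1). Let $b\ge1$. We claim that $\operatorname{ord}q_{b,i}$ is a strictly increasing function of $\operatorname{ord}(i+1)$.

Modulo $2$ we have $q_b\equiv(1+z^2)^m\equiv\sum_{j=0}^mz^{2j}$. Thus $\operatorname{ord}q_{b,i}$ is zero for even $i$ and positive for odd $i$. For $i=2j+1$, apply Lemma 4 with $m'=2^e-2$. The identity $\binom{m'}j=\binom m{j+1}\frac{j+1}m$ gives
$$
\operatorname{ord}\binom{m'}j=\operatorname{ord}(j+1),
$$
and so $D(m')\le1$. If $\phi$ has no root of nonnegative order, then $\operatorname{ord}\phi(j)$ is constant and the claim follows.

Otherwise there is exactly one such root. The symmetry $q_{b,2m-i}=(-1)^{m+b}q_{b,i}$ and the bound $\deg\phi\le m'$ imply $\phi(m'-X)=\pm\phi(X)$. The root must therefore be $m'/2=2^{e-1}-1$. It follows that $\operatorname{ord}\phi(j)$ is a constant plus $\operatorname{ord}(j+1)$, except at $j+1=2^{e-1}$, where it is infinite. This is the only index at which $\operatorname{ord}(j+1)$ takes its largest value, so the claim holds again.

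For $0\le k\le e$, exactly $2^{e-k}$ indices $i$ have $\operatorname{ord}(i+1)=k$. At an attained finite order, the expression in (4.1) therefore equals
$$
2^{e-k}+\tfrac12\big(2^{e+1}-2^{e-k+1}\big)=m+1 .
$$
At any other $\nu$ it is at most $m+\frac12$. ∎

For typical $m$ we use Kummer's theorem: $\operatorname{ord}\binom{m'}j$ is the number of borrows when $j$ is subtracted from $m'$ in base $2$.

**Proposition 2.** *On a set of integers $m$ of natural density one, $\mu(m)\le m+O(m/\sqrt{\log m})$.*

*Proof.* Let $\Lambda:=\lfloor\log_2m\rfloor$ and $h:=\lfloor\Lambda/4\rfloor$. From the binary positions $h,\dots,\Lambda-1$, form $\lfloor(\Lambda-h)/3\rfloor$ disjoint triples of consecutive positions. Let $T$ be the number of triples on which $m$ reads $101$. For $m$ uniform in $[2^\Lambda,2^{\Lambda+1})$, the variable $T$ is binomial with mean $\Lambda/32+O(1)$. Hence the integers with $T\ge\Lambda/40$ and $2^h\nmid m$ have density one. Fix such an $m$. The numbers $m$ and $m-1$ have the same digits in all positions $\ge h$.

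The case $b=0$ contributes at most $m+1$ to (4.1). For $b\ge1$, the expression in (4.1) is at most $m+\frac12+\frac12\#\{i:\operatorname{ord}q_{b,i}=\nu\}$. It thus suffices to show, uniformly in $b\ge1$, $\iota$ and $\nu$, that
$$
\#\{0\le j\le m':\operatorname{ord}q_{b,2j+\iota}=\nu\}=O(m/\sqrt\Lambda).\tag{4.4}
$$

Take $\phi$ from Lemma 4. Call $j$ *exceptional* if $\operatorname{ord}(j-\xi)\ge h$ for some root $\xi$ of $\phi$. Only roots of nonnegative order can cause this, and each accounts for at most one residue class modulo $2^h$. Kummer's theorem gives $D(m')\le\Lambda$. There are therefore at most $\Lambda(m2^{-h}+1)=O(m^{3/4}\log m)$ exceptional $j$. For all other $j$, the value $\operatorname{ord}\phi(j)$ depends only on $j\bmod2^h$.

Now choose $j$ uniformly in $[0,2^{\Lambda+1})$. Let $N(j)$ count the borrows at positions $0,\dots,\Lambda$ in the subtraction $m'-j$. Call one of the $T$ triples *active* if both outer digits of $j$ on it are $0$. The number $A$ of active triples is binomial with parameters $T$ and $\frac14$. In an active triple, neither outer position borrows, whatever it receives from below. The middle position borrows exactly when its digit of $j$ is $1$.

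Condition on all digits except the middle digits of the active triples. This fixes $j\bmod2^h$, and $N(j)$ becomes a constant plus a sum of $A$ independent fair bits. It takes any prescribed value with probability at most $(A+1)^{-1/2}$. Moreover,
$$
\mathbb E\,(A+1)^{-1/2}\le\big(\mathbb E\,(A+1)^{-1}\big)^{1/2}\le2(T+1)^{-1/2}.
$$
By (4.3), at most $2^{\Lambda+2}(T+1)^{-1/2}$ nonexceptional $j$ are counted in (4.4). This proves (4.4). ∎

## 5 A Lower Bound for Multilevel Systems

In this section, we construct sparse signals with a wide spectral gap and complete the proof of the main theorem. The weights in the proof of Theorem 2 suggest the construction: almost every point should carry the knots of exactly two framelets.

We call $z^xq_b(z^a)$ a *pattern of step $a$* if $b\ge1$ and $a$ is a power of two. Patterns have mean zero. By (2.2), if $u\ne0$ is a linear combination of $t$ patterns with steps less than $2^L$, then there is a $t$-sparse signal $v$ with $g(v)=g(u)$.

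The first lemma allows us to correct a small proportion of the entries cheaply.

**Lemma 5.** *Let $a\ge2$ be a power of two. Every $u$ of mean zero is a linear combination of at most $M/a+4ma\|u\|_0$ patterns of steps $1$ and $a$.*

*Proof.* Assume that $u\ne0$ and choose $w$ with $(1-z)^{2m}w=u$. The support points of $u$ cut $\mathbb Z_M$ into $\|u\|_0$ intervals $[x_1,x_2)$, which we lift to $\mathbb Z$. On each of them, $w$ agrees with a polynomial $p$ of degree less than $2m$.

Let $\Phi:=(1+z+\dots+z^{a-1})^{2m}$. Convolution with $\Phi$ is invertible on polynomials of degree less than $2m$. For such a polynomial $\tilde p$, it annihilates $\tilde p(x)\zeta^x$ whenever $\zeta^a=1$ and $\zeta\ne1$. Since the indicator of $a\mathbb Z$ is $a^{-1}\sum_{\zeta^a=1}\zeta^x$, it follows that $p$ is a locally finite combination of the translates $z^x\Phi$, $x\in a\mathbb Z$.

Retain the translates supported in $[x_1,x_2)$. Each has a support of at least $a$ points, so there are at most $(x_2-x_1)/a$ of them. Their combination equals $p$ on the interval, except at the first and last $2m(a-1)$ points. Summing over the intervals gives $w=\Phi f_1+f_2$ with $\|f_1\|_0\le M/a$ and $\|f_2\|_0\le4ma\|u\|_0$. Hence $u=q_m(z^a)f_1+q_m(z)f_2$. ∎

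We next describe the packing process. Fix a finite set $\Gamma$, a set $I\subseteq\{0,\dots,2m\}$ with $|I|\ge2$, a number $p_0>0$, and a power of four $B>4m$. Let $H\subseteq\mathbb Z_M$ satisfy $H+3=H$. Suppose that the points of $\mathbb Z_M$ receive independent random labels $\sigma(x)\in(\Gamma\times I)\cup\{*\}$, with
$$
\mathbb P\big(\sigma(x)=(c,i)\big)=\begin{cases}p_0,&x-i\in H,\\0,&\text{otherwise.}\end{cases}
$$
A *block* with base $x$, step $a$ and coefficient $c$ is a set $\{x+ia:i\in I\}$ such that $\sigma(x+ia)=(c,i)$ for all $i\in I$.

**Lemma 6.** *For every $\delta>0$ there is an $r$, independent of $M$ and $H$, with the following property. If $M\ge B^r$, one can select disjoint blocks with steps in $\{1,B,\dots,B^{r-1}\}$ so that the expected number of uncovered points with label other than $*$ is at most $\delta M$.*

*Proof.* In round $\ell=0,\dots,r-1$, select every block of step $B^\ell$ whose points are all still uncovered. A point and its label determine the base of any block of this step through it. The selected blocks are therefore disjoint.

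The state of $x$ after $\ell$ rounds depends only on the labels within distance $R_\ell:=2m(B^\ell-1)/(B-1)$ of $x$. For $\ell<r$ we have $2R_\ell<B^\ell$ and $(2m+1)B^\ell\le M$. Hence the labels and states of the points $x+iB^\ell$, $i\in I$, are independent at the start of round $\ell$.

We claim that, whenever $x-i\in H$, the probability that $x$ has label $(c,i)$ and is uncovered after $\ell$ rounds is $p_\ell$, where
$$
p_{\ell+1}=p_\ell-p_\ell^{|I|}.
$$
Indeed, $x$ has this label and is covered in round $\ell$ exactly when each point $x':=x+(i'-i)B^\ell$, $i'\in I$, has label $(c,i')$ and is still uncovered. Since $B\equiv1\pmod3$, we have $x'-i'\in H$. By induction and independence, this event has probability $p_\ell^{|I|}$, which proves the claim.

The sequence $p_\ell$ decreases to $0$, and it suffices to choose $r$ with $|\Gamma||I|p_r\le\delta$. ∎

**Proposition 3.** *Let $E\subset\mathbb R$ be finite and let $\varepsilon>0$. There are $L_0$ and $M_0$ such that, for $M\ge M_0$, every $u\in E^M$ of mean zero is a linear combination of at most $\big(\frac2{2m+1}+\varepsilon\big)M$ patterns with steps less than $2^{L_0}$.*

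*Proof.* Choose a power of two $a\ge2$ with $1/a\le\varepsilon/2$, and put $\delta:=\varepsilon/(24ma)$. Let $I:=\{0,\dots,2m\}$. The numbers $q_{m,i}=(-1)^i\binom{2m}i$ are nonzero, and the finite set $\Delta:=\{e/q_{m,i}:e\in E,\ i\in I\}$ generates a free abelian subgroup of $\mathbb R$. A large box $\Gamma$ in a basis of this subgroup satisfies
$$
|(\Gamma+d)\setminus\Gamma|\le\delta|\Gamma|\qquad\text{for all }d\in\Delta .
$$
For each $d\in\Delta$, choose a permutation $\pi_d$ of $\Gamma$ with $\pi_d(c)=c+d$ whenever $c+d\in\Gamma$.

Let $\sigma(x)=(c_x,i_x)$ be independent and uniform in $\Gamma\times I$. Define
$$
d_x:=u_x/q_{m,i_x},\qquad\sigma'(x):=\big(\pi_{d_x}(c_x),\,i_x\big).
$$
For each $x$, the map $\sigma(x)\mapsto\sigma'(x)$ is a fixed bijection. The labels $\sigma'(x)$ are therefore also independent and uniform. Apply Lemma 6, with $H=\mathbb Z_M$, separately to $\sigma$ and to $\sigma'$.

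Associate the vector $c\,z^xq_m(z^{a'})$ with a block of base $x$, step $a'$ and coefficient $c$. Let $u'$ be the sum of these vectors over the selected blocks of $\sigma'$, minus their sum over those of $\sigma$. This uses at most $2M/(2m+1)$ patterns. If $x$ is covered in both packings and $c_x+d_x\in\Gamma$, then
$$
u'_x=(c_x+d_x)\,q_{m,i_x}-c_x\,q_{m,i_x}=u_x .
$$
Thus $\mathbb E\|u-u'\|_0\le3\delta M$, and some outcome satisfies this bound. Since $u-u'$ has mean zero, Lemma 5 represents it by at most $M/a+12ma\delta M\le\varepsilon M$ further patterns. All steps are bounded independently of $M$ and $u$. ∎

For piecewise linear framelets a better construction is available. Let $\chi_x:=0,1,-1$ for $x\equiv0,1,2\pmod3$, respectively.

**Proposition 4.** *Let $m=2$ and $\varepsilon>0$. There are $L_0$ and $M_0$ such that, if $3\mid M$ and $M\ge M_0$, then $\chi$ is a linear combination of at most $(\frac29+\varepsilon)M$ patterns with steps less than $2^{L_0}$.*

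*Proof.* Take $I:=\{0,1,3,4\}$, $H:=1+3\mathbb Z_M$ and $\Gamma:=\{\frac12\}$, and identify a label with its index $i$. If $x\equiv a'\equiv1\pmod3$, then $\frac12z^xq_1(z^{a'})$ has the values $\frac12,-1,1,-\frac12$ at the points $x+ia'$, $i\in I$. These values agree with $\chi/2$ for $i=0,4$ and with $\chi$ for $i=1,3$.

Color the points $x\not\equiv0\pmod3$ independently and uniformly with $0$, $1$ or $2$. For $j=1,2$, define labels $\sigma_j$ as follows, giving all remaining points the label $*$.

| | $x\equiv1$ | $x\equiv2$ |
|---|---|---|
| color $0$ | $0$ | $4$ |
| color $j$ | $3$ | $1$ |

Lemma 6 applies to each $\sigma_j$ with $p_0=\frac13$. Let $u'$ be the sum of $\frac12z^xq_1(z^{a'})$ over the blocks of both packings. Then $u'=\chi$ at the multiples of $3$, at the points of color $j\in\{1,2\}$ covered in packing $j$, and at the points of color $0$ covered in both. Hence $\mathbb E\|\chi-u'\|_0\le2\delta M$.

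Each block contains exactly one point with label $3$, so the expected total number of blocks is at most $2M/9$. By Lemma 5, some outcome gives a representation with at most $(\frac29+\frac1a+16a\delta)M$ patterns. It remains to choose $a$ large and then $\delta$ small. ∎

We can now prove the main theorem. Define
$$
\lambda(m):=\sup\big\{n_\star(s;m,L,M)/s:\ s,L\ge1,\ M\ge3\text{ odd}\big\}.
$$

**Theorem 3.** *For every $m\ge1$,*
$$
m+\tfrac12\le\lambda(m)\le\mu(m).
$$
*Moreover:*

(i) *$\lambda(1)=2$ and $3\le\lambda(2)\le\frac72$.*

(ii) *If $m+1$ is a power of two, then $m+\frac12\le\lambda(m)\le m+1$.*

(iii) *On a set of orders of natural density one, $\lambda(m)=m+O(m/\sqrt{\log m})$.*

*Proof.* The upper bounds follow from Theorem 2, equation (4.2) and Propositions 1 and 2.

For the general lower bound, fix $\varepsilon>0$ and an odd $P\ge3$. Given a large $s$, let $M$ be the largest odd multiple of $P$ with $(\frac2{2m+1}+\varepsilon)M\le2s$. The vector $u_x:=\cos(\pi(P-1)x/P)$ has mean zero, takes values in a finite set independent of $M$, and satisfies $g(u)=\frac M2(1-\frac1P)$. Proposition 3 and (2.1) give
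$$
n_\star(s;m,L_0,M)\ge\Big(1-\frac1P\Big)\frac{s}{\frac2{2m+1}+\varepsilon}-P .
$$
Divide by $s$ and let $s\to\infty$. Then let $\varepsilon\to0$ and $P\to\infty$.

Since $g(\chi)=M/3$, the same argument with Proposition 4 gives $\lambda(2)\ge3$. The comb (3.2) with $t=2s-1$ and $M=3t$ gives $\lambda(1)\ge2$. ∎

In these examples $s$ is proportional to $M$. Replacing $z$ by $z^{2^j}$ in the patterns gives examples of length $2^jM$, with $L_0+j$ levels and the same $s$ and $g$. If even lengths are admitted, the lower bounds therefore persist when the band is an arbitrarily small part of the spectrum.

## 6 Applications to Sparse Regularization Models

In this section, we apply the sampling bounds to the two models compared in [13]. Let $\mathbf F$ be the unitary DFT matrix, let $\mathbf R$ select the frequencies $|k|\le n$, and put $\mathbf K:=\mathbf{RFW}^*$. The data are $\mathbf r=\mathbf{RF}v^\circ+\mathbf e$, where the error $\mathbf e$ is conjugate symmetric. For $\beta,\gamma>0$, the model of Wu and Xu minimizes
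$$
Q(\mathbf y):=\tfrac12\|\mathbf{Ky}-\mathbf r\|_2^2+\gamma\min_{\mathbf x}\Big\{\tfrac1{2\beta}\|\mathbf x-\mathbf y\|_2^2+\|\mathbf x\|_0\Big\}.
$$

**Corollary 1.** *Let $v^\circ$ be $s$-sparse. Suppose that $L=1$ and $n\ge2s$, or that $M$ is odd and $n\ge\mu(m)s$. There are $\tau_0,C>0$, independent of $\mathbf e$, $\beta$ and $\gamma$, such that if $\frac12\|\mathbf e\|_2^2<\beta+\gamma\le\tau_0$, then every global minimizer $\mathbf y^\star$ of $Q$ satisfies*
$$
\|\mathbf W^*\mathbf y^\star-v^\circ\|_2\le C\|\mathbf e\|_2 .
$$

*Proof.* The $2s$-sparse signals form a finite union of subspaces, and $\mathbf{RF}$ is injective on each of them by Theorem 1 or 2. Hence $\|\mathbf{RF}v\|_2\ge c\|v\|_2$ on this union for some $c>0$.

Put $\tau:=\beta+\gamma$. Since $\mathbf{KK}^*=\mathbf I$, minimizing first over $\mathbf y$ shows that
$$
\mathbf y^\star=\mathbf x^\star-\tfrac\beta\tau\mathbf K^*(\mathbf{Kx}^\star-\mathbf r),
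$$
where $\mathbf x^\star$ minimizes $\|\mathbf{Kx}-\mathbf r\|_2^2+2\tau\|\mathbf x\|_0$. Let $s'\le s$ be the least sparsity of $v^\circ$. Comparison with a sparsest representation gives
$$
\|\mathbf{Kx}^\star-\mathbf r\|_2^2+2\tau\|\mathbf x^\star\|_0\le\|\mathbf e\|_2^2+2\tau s'<2\tau(s'+1).\tag{6.1}
$$
Thus $\|\mathbf x^\star\|_0\le s'$ and $\|\mathbf W^*\mathbf x^\star-v^\circ\|_2\le c^{-1}\sqrt{2\tau}\,(1+\sqrt{s+1})$. The signals of sparsity less than $s'$ form a closed set that does not contain $v^\circ$. For small $\tau_0$ it follows that $\|\mathbf x^\star\|_0=s'$. Then (6.1) gives $\|\mathbf{Kx}^\star-\mathbf r\|_2\le\|\mathbf e\|_2$, and the assertion holds with $C=1+2/c$. ∎

For a single framelet in a one-level system, the cutoff $n=2$ is therefore enough. The $\ell_1$ model may need a cutoff proportional to $M$.

**Proposition 5.** *Let $L=1$, $M>m\ge2$, $n\le M/4$, $v^\circ=h_m$ and $\mathbf e=0$. For every $\gamma>0$, every minimizer $\mathbf y$ of $\frac12\|\mathbf{Ky}-\mathbf r\|_2^2+\gamma\|\mathbf y\|_1$ satisfies*
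$$
\|\mathbf W^*\mathbf y-v^\circ\|_2\ge(1-m^{-1/2})\|v^\circ\|_2 .
$$

*Proof.* Let $G(\theta):=\tan(\pi/4-|\theta|/2)$ for $|\theta|\le\pi/2$, and let $G:=0$ elsewhere. This function is even, and convex on $[0,\infty)$, so its Fourier transform is nonnegative by Pólya's criterion. Its $2\pi$-periodization thus has Fourier coefficients $G_j\ge0$. Put $f_j:=-2\sin(j\pi/2)G_j$. Then $\sum_j|f_j|=G(0)-G(\pi)=1$. For $z=e^{-i\theta}$ with $|\theta|\le\pi/2$,
$$
\sum_jf_jz^j=i\big(G(\theta-\tfrac\pi2)-G(\theta+\tfrac\pi2)\big)=i\tan\frac\theta2=\frac{1-z}{1+z}.
$$
Hence $m^{-1/2}\sum_jf_jz^jh_{m-1}$ has the same data as $h_m$, and every minimizer satisfies $\|\mathbf y\|_1\le m^{-1/2}$. By Parseval's identity and the beta integral,
$$
\|h_b\|_2^2=4^{-m}\binom{2b}b\binom{2m-2b}{m-b}\le4^{-m}\binom{2m}m=\|h_m\|_2^2 .
$$
Therefore $\|\mathbf W^*\mathbf y\|_2\le m^{-1/2}\|v^\circ\|_2$, which proves the assertion. ∎

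## 7 Conclusions

We have shown that the number of low frequencies needed to invert an incomplete Fourier transform depends essentially on the depth of the framelet system. For one level the sharp cutoff is $2s$ for every spline order. For arbitrary depth and odd length it is $(1+o(1))ms$ for almost all orders, which is half of the classical bound. For piecewise linear framelets, the classical cutoff $3s$ for one level improves to the sharp value $2s$. The classical cutoff $5s$ for many levels improves to $7s/2$ on odd lengths, and its constant cannot be lowered below $3$.

Several questions remain open. We have not found the exact value of $\lambda(2)$ or the asymptotics of $\lambda(m)$ for all orders. For multilevel systems of even length we have not improved the upper bound (2.3). The lower bounds use a large number of levels, and we do not know the behavior at small depths $L\ge2$.

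Finally, our results concern identifiability and global minimizers. The constant in Corollary 1 can be large, as it already is for spikes [5], and the algorithm of [13] is only guaranteed to reach a local minimizer. It would be of interest to attain the cutoff $2s$ with a polynomial-time algorithm.
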